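\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Rc}{\overrightarrow{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\done}{\hfill$\bullet$\par\medskip}

\title{\bf A Dichotomy for the Causal Rate Distortion Function\\ on Abstract Alphabets with Bounded Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The causal and classical rate distortion functions are compared for an arbitrary bounded single-letter distortion function on Polish alphabets. The causal side is allowed a small fixed additive increase in distortion, and the worst case is taken over sources, distortion levels and subsets of the reproduction alphabet. Only two behaviours occur. If the distortion function has infinite fat-shattering dimension at some scale, the worst-case ratio of the two rates is linear in the horizon $n$. Otherwise it is at most $n^{o(1)}$, even for deterministic causal codes, and no fixed subpolynomial function can replace $n^{o(1)}$. For stationary sources with classical rate $R$ and finite marginal entropy $H$, the worst-case causal rate is of order $\sqrt{RH}$ in the first case and at most $C_aR^{1-a}H^a$, for every $a\in(0,1)$, in the second. The ratio is at most logarithmic if the level sets of the distortion function have finite VC dimension. It is bounded if they are semialgebraic or have finite Littlestone dimension.
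\end{abstract}

\section{INTRODUCTION}

A source sequence $X^n=(X_1,\ldots,X_n)$ is to be reproduced by a sequence $Y^n$ under the constraint
\begin{equation}\label{dist}
\frac1n\sum_{i=1}^nE\rho(X_i,Y_i)\le D,\qquad \rho:\cX\times\cY\to[0,1].
\end{equation}
The classical rate distortion function $R_n(D)$ is the infimum of $\frac1nI(X^n;Y^n)$ subject to (\ref{dist}). Charalambous, Stavrou and Kourtellaris \cite{csk} formulated on abstract alphabets the causal rate distortion function $\Rc_n(D)$, in which the reproduction kernel must be a product
\begin{equation}\label{caus}
P_{Y^n|X^n}(dy^n|x^n)=\otimes_{i=1}^nq_i(dy_i;y^{i-1},x^i).
\end{equation}
This quantity goes back to Gorbunov and Pinsker \cite{gp} and Tatikonda \cite{tat}. As is stressed in \cite{csk}, the classical optimum rarely has the form (\ref{caus}). The question addressed here is how much rate the restriction costs.

Let $\Gamma_n(\eps)$ be the supremum of $\Rc_n(D+\eps)/R_n(D)$ over all sources, all $D$, and all subsets of $\cY$ to which both reproductions may be confined. Say that $\rho$ \emph{shatters} if the class $\{\rho(x,\cdot):x\in\cX\}$ has infinite fat-shattering dimension at some scale. This is the condition under which uniform laws of large numbers fail \cite{abch}. It is shown that
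\begin{equation}\label{dich}
\begin{array}{ll}
\Gamma_n(\eps)=\Theta(n)\ \text{ for all small }\eps>0,&\text{if $\rho$ shatters},\\[2pt]
\Gamma_n(\eps)\le n^{o(1)}\ \text{ for all }\eps>0,&\text{if it does not}.
\end{array}
\end{equation}
A factor $n$ is the cost of describing the whole classical reproduction anew at every step. So either this trivial scheme is optimal in the worst case up to a constant, or causality costs less than any power of the horizon.

There is also a form of (\ref{dich}) without a horizon. For a stationary source with $H=H(X_1)<\infty$, and all $\eps>0$ and $a\in(0,1)$,
\begin{align}
\Rc(D+\eps)&\le2\sqrt{R(D)H}&&\text{for every }\rho,\label{sq}\\
\Rc(D+\eps)&\le C(\rho,\eps,a)\,R(D)^{1-a}H^a&&\text{if $\rho$ does not shatter}.\label{sub}
\end{align}
For every shattering $\rho$ and small $\eps$, finite-state Markov sources with suitable reproduction subsets attain (\ref{sq}) up to a constant, with $H/R(D)$ arbitrarily large. Stronger assumptions on the level sets $\{\rho>\theta\}$ give stronger bounds. Finite VC dimension gives $\Gamma_n(\eps)=O(\log n)$. Semialgebraic level sets, or finite Littlestone dimension, give $\Rc_n(D+\eps)\le C(\rho,\eps)R_n(D)$ for every source. All the upper bounds for non-shattering $\rho$ are achieved by deterministic causal codes in the sense of Neuhoff and Gilbert \cite{ng}.

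The earlier comparisons known to us treat particular sources or particular distortion functions. Neuhoff and Gilbert \cite{ng} solved the causal coding problem for memoryless sources, and Linder and Zamir \cite{lz} treated squared error at high resolution. Under squared error the loss in mutual information is at most half a bit per sample; see \cite{zke}, and \cite{do} for improvements in the Gaussian case. Bounds for the binary symmetric Markov source are given in \cite{skc}. For real sources with a pathwise error tolerance, Cont and Heidari \cite{ch} bound the loss by one bit per sample. Additive bounds of this kind give no control of the ratio at low rates. For general distortion functions, Atay, Chandrasekaran and Kostina \cite{ack} place the operational zero-delay rate within an additive logarithmic gap of $\Rc_n$, which does not relate either quantity to $R_n$.

The upper bounds are proved in two steps. The encoder first transmits those features of $X_i$ whose information about the classical reproduction is at least a fraction $\eta$ of their entropy. This costs rate at most $R_n(D)/\eta$. The remaining dependence between $X_i$ and $Y_i$ then satisfies a strong data processing inequality, in the spirit of \cite{ag}. In the second step the conditional law of $Y_i$ is repeatedly replaced by a finite sample. Each replacement shrinks the mutual information, while the uniform law of large numbers keeps the distortion almost unchanged.

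The first step uses the objective of the deterministic information bottleneck \cite{ss} in an entropy increment argument like that of \cite{tao}. We also use the strong functional representation lemma \cite{le}, as does \cite{ack}. Section~\ref{sec:prop} uses distribution-dependent nets, as in \cite{bmnsy}, and the good sets of Malliaris and Shelah \cite{ms}. The lower bounds repeatedly halve a set of candidates, a device familiar from online set cover \cite{aaabn}. The expression for the optimal kernel given in \cite{csk} is not used.

\section{PROBLEM FORMULATION}

The alphabets $\cX$ and $\cY$ are Polish spaces, and $\rho:\cX\times\cY\to[0,1]$ is Borel measurable. Logarithms are natural unless a base is shown. The published results used in the proofs are stated as (A1)--(A5) in the Appendix.

\subsection{Causal and Classical Rate Distortion Functions}

A \emph{coding problem} consists of a source $X^n$ with an arbitrary law on $\cX^n$, a nonempty Borel set $\cB\subseteq\cY$ of permitted reproduction letters, and a level $D\ge0$.

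\begin{definition}
Consider reproductions $Y^n\in\cB^n$ that satisfy (\ref{dist}).
\begin{enumerate}
\item $R_n(D)$ is the infimum of $\frac1nI(X^n;Y^n)$ over all of them.
\item $\Rc_n(D)$ is the same infimum over kernels of the form (\ref{caus}).
\item $r_n(D)$ is the infimum of $\frac1nH(Y^n)$ over causal codes $Y_i=f_i(X^i)$, where the $f_i$ are Borel maps with finite range.
\end{enumerate}
For an infinite source sequence, $R(D)$, $\Rc(D)$ and $r(D)$ are the upper limits as $n\to\infty$.
\end{definition}

Under (\ref{caus}) the mutual information equals the directed information used in \cite{csk}. Clearly $R_n\le\Rc_n\le r_n$. Put
\[
H_n=\frac1n\sum_{i=1}^nH(X_i)\in[0,\infty],\qquad S_n(D)=\min\{nR_n(D),\,H_n\}.
\]
Only problems with $R_n(D)<\infty$ are considered. For these, $R_n(D)\le S_n(D)<\infty$.

\begin{definition}
$\Gamma_n(\eps)$ is the supremum of $\Rc_n(D+\eps)/R_n(D)$ over all coding problems of horizon $n$ with $R_n(D)>0$. The supremum of the empty set is zero.
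\end{definition}

The freedom to choose $\cB$ is needed for a characterization by shattering. With $\cB=\cY$ fixed, adjoining one letter $y$ with $\rho(\cdot,y)=0$ would make all three functions vanish, whatever the rest of $\rho$ may be.

\subsection{Shattering and the Main Theorem}

\begin{definition}\label{def:sh}
Points $y_1,\ldots,y_N\in\cY$ are shattered with gap $\gamma>0$ if there are a level $\theta$ and points $x_A\in\cX$, $A\subseteq\{1,\ldots,N\}$, such that
\[
\rho(x_A,y_j)\le\theta\quad(j\in A),\qquad\rho(x_A,y_j)\ge\theta+\gamma\quad(j\notin A).
\]
The function $\rho$ shatters with gap $\gamma$ if such points exist for every $N$. It shatters if this holds for some $\gamma>0$.
\end{definition}

Necessarily $0\le\theta\le1-\gamma$. By \cite{abch}, $\rho$ shatters exactly when the fat-shattering dimension of $\{\rho(x,\cdot)\}$ is infinite at some scale.

\begin{theorem}\label{main}
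Let $\rho:\cX\times\cY\to[0,1]$ be Borel measurable.
\begin{enumerate}
\item Every coding problem satisfies $\Rc_n(D)\le nR_n(D)$. If $H_n<\infty$, then also
\[
\Rc_n(D+\eps)\le2\sqrt{R_n(D)H_n}\qquad\text{for every }\eps>0.
\]
\item Suppose that $\rho$ does not shatter. For all $\eps>0$ and $a\in(0,1)$ there is $C=C(\rho,\eps,a)$ such that every coding problem satisfies
\[
r_n(D+\eps)\le C\,R_n(D)^{1-a}S_n(D)^a.
\]
In particular, $\Gamma_n(\eps)\le Cn^a$.
\item Suppose that $\rho$ shatters with gap $\gamma$, and let $0<\eps\le\gamma/2$. Then $\gamma n/5\le\Gamma_n(\eps)\le n$ for all $n$. Moreover, for every $m$ there are a stationary irreducible finite-state Markov source, a finite set $\cB$ and a level $D$ such that $R(D)>0$ and
\[
\Rc(D+\eps)\ge\max\Big\{\frac\gamma8\sqrt{R(D)H(X_1)},\ \frac{\gamma m}5R(D)\Big\}.
\]
\end{enumerate}
\end{theorem}

Taking upper limits in parts 1 and 2 gives (\ref{sq}) and (\ref{sub}). These two parts are proved in Section~\ref{sec:up}, and part 3 in Section~\ref{sec:low}.

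\section{EXISTENCE OF EFFICIENT CAUSAL CODES}\label{sec:up}

This section converts a classical reproduction into a causal one. The problem is reduced first to finite alphabets and then to a single letter.

\subsection{Reduction of Abstract Alphabets}

\begin{lemma}\label{finite}
Let $R'>R_n(D)$ and $\delta>0$. There are Borel maps $a_i:\cX\to\cX$ with finite range and a finite-valued sequence $\tilde Y^n\in\cB^n$ such that, with $\tilde X_i=a_i(X_i)$,
\[
I(\tilde X^n;\tilde Y^n)\le nR',\qquad\frac1n\sum_iE\rho(\tilde X_i,\tilde Y_i)\le D+\delta,
\]
and $|\rho(x,y)-\rho(a_i(x),y)|\le\delta$ for all $x\in\cX$ and all $y$ in the range of $\tilde Y_i$.
\end{lemma}

\pf Take $Y^n$ satisfying (\ref{dist}) with $I(X^n;Y^n)\le nR'$, and fix $i$. Since $L^1(P_{X_i})$ is separable, there are $y_1,y_2,\ldots\in\cB$ such that the functions $\rho(\cdot,y_j)$ are dense in $\{\rho(\cdot,y):y\in\cB\}$. Let $b_k(y)$ be the first of $y_1,\ldots,y_k$ that is nearest to $y$ in this $L^1$ distance. The map $b_k$ is Borel, and $\rho(x,b_k(y))\to\rho(x,y)$ in $L^1(P_{X_i}\times P_{Y_i})$.

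Because $I(X_i;Y_i)<\infty$, the joint law is absolutely continuous with respect to this product. The convergence therefore holds in probability, and hence in mean, under the joint law. Fix $k$ with mean error at most $\delta/2$, and put $\tilde Y_i=b_k(Y_i)$.

Partition $\cX$ into finitely many Borel sets on which each $\rho(\cdot,y_j)$, $j\le k$, varies by at most $\delta/2$. Let $a_i$ select one point in each set. The bound on the information follows by data processing.\done

Any causal reproduction of $\tilde X^n$ whose $i$th letter lies in the range of $\tilde Y_i$ is also a causal reproduction of $X^n$. Its rate is the same, and its distortion is larger by at most $\delta$. Note also that $H(\tilde X_i)\le H(X_i)$.

\subsection{Regular Pairs}

A \emph{finite pair} is a random element $(X,Y)$ of $\cX\times\cY$ with finitely many values.

\begin{definition}
A finite pair is $\eta$-regular if $I(\varphi(X);Y)\le\eta H(\varphi(X))$ for every function $\varphi$.
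\end{definition}

\begin{lemma}\label{reg}
Let $(X^n,Y^n)$ be finite-valued and let $\eta>0$. There are $Z_i=g_i(X_i,Z^{i-1})$ such that
\[
H(Z^n)\le I(X^n;Y^n)/\eta
\]
and such that, for every $i$, the pair $(X_i,Y_i)$ is $\eta$-regular conditionally on each value of $Z^i$.
\end{lemma}

\pf For each value $z$ of $Z^{i-1}$, choose a partition $g$ of the finite range of $X_i$ that maximizes
\[
I(g(X_i);Y_i|Z^{i-1}=z)-\eta H(g(X_i)|Z^{i-1}=z).
\]
Let $Z_i$ be the cell that contains $X_i$. If a function $\varphi$ violated regularity on some cell, then by the chain rule refining that cell by $\varphi$ would increase the objective. Hence all cells are regular. The trivial partition has value zero, so
\[
\eta H(Z^n)\le\sum_iI(Z_i;Y_i|Z^{i-1})\le\sum_iI(Z_i;Y^n|Z^{i-1})=I(Z^n;Y^n)\le I(X^n;Y^n).
\]
\done

\noindent\emph{Proof of Theorem~\ref{main}, part 1.} Let $Y^n$ satisfy (\ref{dist}). The memoryless kernel $\otimes_iP_{Y_i|X_i}$ has the same distortion, and its information is at most $\sum_iI(X_i;Y_i)\le nI(X^n;Y^n)$. This gives the first bound.

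For the second, apply Lemma~\ref{finite} with $\delta=\eps/2$, drop the tildes, and apply Lemma~\ref{reg}. Draw $W_i$ from $P_{Y_i|X_i,Z^i}$, independently over $i$ given $X^n$. This kernel is causal, and $(X_i,W_i)$ has the law of $(X_i,Y_i)$. Regularity with $\varphi(x)=x$ gives
\[
I(X^n;W^n)\le H(Z^n)+\sum_iI(X_i;W_i|Z^i)\le nR'/\eta+\eta nH_n.
\]
Optimize over $\eta>0$ and let $R'\downarrow R_n(D)$.\done

\subsection{From One Letter to a Causal Code}

\begin{definition}
Let $\eta>0$, $\kappa\ge0$ and $0<\eps<1$. The function $\rho$ has property $Q(\eta,\kappa,\eps)$ if for every $\eta$-regular finite pair $(X,Y)$ there is $W$, jointly distributed with $X$ and taking values in the support of $Y$, such that
\[
E\rho(X,W)\le E\rho(X,Y)+\eps,\qquad I(X;W)\le\kappa I(X;Y)+\eps^2.
\]
\end{definition}

\begin{lemma}\label{transfer}
If $\rho$ has property $Q(\eta,\kappa,\eps)$, then every coding problem satisfies
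\[
r_n(D+4\eps)\le\frac{R_n(D)}\eta+\frac{9\kappa}{\eps^3}S_n(D).
\]
\end{lemma}

\pf We first show that every $\eta$-regular pair admits a finite-valued $U$ independent of $X$, and a map $\psi$ into the support of $Y$, with
\begin{equation}\label{one}
E\rho(X,\psi(X,U))\le E\rho(X,Y)+2\eps,\qquad H(\psi(X,U)|U)\le9\kappa\eps^{-2}I(X;Y).
\end{equation}
Take $W$ from property $Q$. If $I(X;W)\le2\eps^2$, let $U$ be an independent copy of $W$ and put $\psi(x,u)=u$. Pinsker's inequality gives (\ref{one}). If $I(X;W)>2\eps^2$, then $I(X;W)\le2\kappa I(X;Y)$. By (A2) we may write $W=\psi(X,U)$ with
\[
H(W|U)\le3I(X;W)+3\le\tfrac92\eps^{-2}I(X;W),
\]
and (\ref{one}) follows again.

Now apply Lemma~\ref{finite} with $\delta=\eps/2$, drop the tildes, and apply Lemma~\ref{reg}. For each $i$ and each value $z$ of $Z^i$, take $\psi_{i,z}$ and $U_{i,z}$ from (\ref{one}). Let the $U_{i,z}$ be independent of each other and of the source, and let $\mathbf U$ denote their collection. Put $\hat Y_i=\psi_{i,Z^i}(X_i,U_{i,Z^i})$.

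Each value $\mathbf u$ defines a causal code. Write $d(\mathbf u)$ for its distortion. Its rate is at most $R'/\eta+h(\mathbf u)$, where
\[
h(\mathbf u)=\frac1n\sum_iH(\hat Y_i|Z^i,\mathbf U=\mathbf u).
\]
Since $Z^i$ is a function of $X^n$, we have $I(X_i;Y_i|Z^i)\le\min\{nR',H(X_i)\}$. Therefore
\[
Eh(\mathbf U)\le9\kappa\eps^{-2}\min\{nR',H_n\},\qquad Ed(\mathbf U)\le D+\delta+2\eps.
\]
The event $\{h(\mathbf U)\le Eh(\mathbf U)/\eps\}$ has probability at least $1-\eps$. Since $0\le d\le1$, it contains a value $\mathbf u$ with $d(\mathbf u)\le Ed(\mathbf U)+\eps$. On the original source this code has distortion at most $D+2\delta+3\eps=D+4\eps$. Let $R'\downarrow R_n(D)$.\done

\subsection{Repeated Sampling}

For a finitely supported signed measure $\mu$ on $\cY$, put $\|\mu\|=\sup_{x\in\cX}|\int\rho(x,y)\mu(dy)|$. If $\rho$ does not shatter, then by (A3) there is, for each $\delta>0$, a sample size $k(\delta)$ such that
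\begin{equation}\label{ulln}
E\|P-\hat P\|\le\delta
\end{equation}
whenever $P$ is finitely supported and $\hat P$ is the empirical measure of $k(\delta)$ independent samples from $P$.

\begin{lemma}\label{sample}
Suppose that $\rho$ does not shatter. Let $m\ge1$, $0<\eps<1$ and $k=k(\eps/2m)$. Then $\rho$ has property $Q(\eta,(3k\eta)^m,\eps)$ for every $0<\eta\le\eta_0:=\min\{1/(6k),\eps^2/6\}$.
\end{lemma}

\pf Let $(X,Y)$ be $\eta$-regular. For any finite-valued $V$ such that $Y\leftrightarrow X\leftrightarrow V$ is a Markov chain,
\begin{equation}\label{sdpi}
I(V;Y)\le3\eta\,\big(I(X;V)+1\big).
\end{equation}
Indeed, write $V=\psi(X,U)$ as in (A2), with $U$ independent of $(X,Y)$. Regularity, applied to each $\psi(\cdot,u)$, gives $I(V;Y)\le I(V;Y|U)\le\eta H(V|U)$.

Construct a Markov chain $Y\leftrightarrow V_0\leftrightarrow V_1\leftrightarrow\cdots\leftrightarrow V_m$ with $V_0=X$ as follows. Let $P_j$ denote the conditional law of $Y$ given $V_j$. Given $V_{j-1}$, let $V_j$ consist of $k$ independent samples from $P_{j-1}$. Finally, given $V_m$, draw $W$ from $P_m$ independently of everything else.

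\emph{Distortion.} Let $\hat P_j$ be the empirical measure of $V_j$, and put $\delta=\eps/2m$. By (\ref{ulln}), $E\|P_{j-1}-\hat P_j\|\le\delta$. The Markov property gives
\[
P_j-\hat P_j=E\big[P_{j-1}-\hat P_j\,\big|\,V_j\big],
\]
so Jensen's inequality yields $E\|P_j-\hat P_j\|\le\delta$. Hence
\[
E\rho(X,W)-E\rho(X,Y)=E\int\rho(X,y)(P_m-P_0)(dy)\le E\|P_m-P_0\|\le2m\delta=\eps.
\]

\emph{Information.} Put $I_j=I(V_j;Y)$. The $k$ samples in $V_j$ are conditionally independent given $V_{j-1}$, and each has the same joint law with $V_{j-1}$ as $Y$ has. Thus $I(X;V_j)\le I(V_{j-1};V_j)\le kI_{j-1}$. By (\ref{sdpi}),
\[
I_j\le3k\eta I_{j-1}+3\eta.
\]
Since $3k\eta\le1/2$, we obtain $I(X;W)\le I(V_m;W)=I_m\le(3k\eta)^mI(X;Y)+6\eta$. Finally, $6\eta\le\eps^2$.\done

\noindent\emph{Proof of Theorem~\ref{main}, part 2.} Choose $m$ with $1/(m+1)\le a$, and write $R=R_n(D)$ and $S=S_n(D)$. If $R=0$, then $S=0$, and Lemmas~\ref{transfer} and~\ref{sample} with $\eta=\eta_0$ give $r_n(D+4\eps)=0$. Otherwise take $\eta=\eta_0(R/S)^{1/(m+1)}\le\eta_0$. The same lemmas give
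\[
r_n(D+4\eps)\le\Big(\frac1{\eta_0}+\frac9{\eps^3}\Big)R\,\Big(\frac SR\Big)^{1/(m+1)}.
\]
Use $S\ge R$ and replace $\eps$ by $\eps/4$.\done

\section{NECESSITY OF THE CONDITION AND SHARPNESS OF THE BOUNDS}\label{sec:low}

Both constructions in this section reveal one fair bit at each step. A classical encoder knows all the bits in advance. A causal encoder must commit to descriptions that the next few bits are likely to invalidate.

\begin{theorem}\label{flag}
Suppose that $\rho$ shatters with gap $\gamma$. For every $m\ge1$ there are numbers $\ell>0$ and $\theta$, a finite set $\cB$, and an irreducible finite-state Markov chain in $\cX$ with the following properties.
\begin{enumerate}
\item For a suitable initial law, $R_m(\theta)\le\ell/m$ and $\Rc_m(\theta+\gamma/2)\ge\gamma\ell/5$.
\item For the stationary law, $R(\theta)\le\ell/m$, $H(X_1)\le2m\ell$ and $\Rc(\theta+\gamma/2)\ge\gamma\ell/5$.
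\end{enumerate}
\end{theorem}

\pf \emph{The source.} Let $b>2m$ be a large integer, $G=\mathbb F_2^b$ and $\ell=b\log2$. Take a shattered set $\cB=\{y_g:g\in G\}$, with level $\theta$ and witnesses $x_A$, $A\subseteq G$. The witnesses are distinct. Let $L:\mathbb F_2^m\to G$ be a uniformly random injective affine map, and let $T=(T_1,\ldots,T_m)$ be independent fair bits. Put
\[
C_i=\{u\in\mathbb F_2^m:u_j=T_j\text{ for }j<i\},\qquad A_i=L(C_i),\qquad X_i=x_{A_i}.
\]
The source is a concatenation of independent blocks of this kind.

The law of the flag $A_1\supset\cdots\supset A_m$ is invariant under the affine group of $G$, and hence is uniform. So, given the past, $A_{i+1}$ is a uniform affine hyperplane of $A_i$. The source is therefore an irreducible Markov chain whose states correspond to the affine subspaces of dimensions $1,\ldots,m$. A uniform random shift $\Phi\in\{0,\ldots,m-1\}$ makes it stationary. Each subspace is the affine hull of $m+1$ points, so $H(X_1)\le(m+1)\ell\le2m\ell$.

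Since $L(T)\in A_i$ for all $i$, the single letter $y_{L(T)}$ reproduces a whole block with distortion at most $\theta$. Its entropy is at most $\ell$. This proves both classical bounds.

\emph{Hits require many independent points.} Fix a causal kernel and one block, with outputs $y_{g_1},\ldots,y_{g_m}$. Call $i$ a \emph{hit} if $g_i\in A_i$, and let $N$ be the number of hits. For a hit $i$, put $u^{(i)}=L^{-1}(g_i)\in C_i$. In $\mathbb F_2^{m+1}$ define the linear spaces
\[
V_i=\operatorname{span}\{(1,u^{(j)}):j\le i\text{ is a hit}\},\qquad\hat C_i=\{(u_0,u):u_j=u_0T_j\text{ for }j<i\}.
\]
Put $p_i=\dim(V_i\cap\hat C_i)$ and $p_i'=\dim(V_i\cap\hat C_{i+1})$, with $V_0=\{0\}$. Then $p_i-p'_{i-1}\le\dim V_i-\dim V_{i-1}$. Summing over $i$ gives
\[
\sum_{i=1}^m(p_i-p_i')\le\dim V_m.
\]
Each term on the left is nonnegative. It is at least one if $i$ is a hit and $u^{(i)}_i\ne T_i$. By causality, $T_i$ is independent of $(L,T^{i-1},g_1,\ldots,g_i)$. Hence $E\dim V_m\ge\frac12EN$.

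\emph{Independent points require information.} Let $K(L,g^m)$ be the largest number of affinely independent points that $L$ maps into $\{g_1,\ldots,g_m\}$. Then $K\ge\dim V_m$. A uniformly random affine map sends affinely independent points to independent uniform points, and it is injective with probability at least $1/2$. For each fixed $g^m$, a union bound therefore gives
\[
P\{K(L,g^m)\ge k\}\le2\,(2^mm2^{-b})^k\le2\cdot2^{(2m-1-b)k}.
\]
With $\lambda=(b-2m)\log2$, this implies $Ee^{\lambda K(L,g^m)}\le4$. By (A1), the random outputs satisfy
\begin{equation}\label{blk}
I(L;g^m)\ge\frac\lambda2EN-\log4.
\end{equation}

\emph{Conclusion.} A time that is not a hit has distortion at least $\theta+\gamma$. If the average distortion is at most $\theta+\gamma/2$, the expected fraction of hits is therefore at least $\gamma/(2(\theta+\gamma))\ge\gamma/2$. By (\ref{blk}) and data processing,
\[
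\Rc_m(\theta+\gamma/2)\ge\frac{\lambda\gamma}4-\frac{\log4}m,
\]
which is at least $\gamma\ell/5$ for large $b$.

For the stationary source with horizon $n$, condition on $\Phi$. At most $2m$ letters lie outside complete blocks, and the maps $L$ of different blocks are independent. Adding (\ref{blk}) over the complete blocks gives
\[
I(X^n;Y^n)\ge\frac\lambda2\Big(\frac{n\gamma}2-2m\Big)-\frac nm\log4.
\]
Dividing by $n$ and letting $n\to\infty$ yields the same lower bound.\done

\noindent\emph{Proof of Theorem~\ref{main}, part 3.} In Theorem~\ref{flag} the causal rates are positive. By part 1 of Theorem~\ref{main}, so are the classical rates. Taking $m=n$ gives $\Gamma_n(\eps)\ge\gamma n/5$, and part 1 gives $\Gamma_n(\eps)\le n$. For the stationary source, $\ell\ge mR(\theta)$ and $\ell\ge\sqrt{R(\theta)H(X_1)/2}$. It remains to note that $5\sqrt2<8$.\done

The next theorem shows that the second alternative in (\ref{dich}) cannot be improved for the class of non-shattering functions as a whole.

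\begin{theorem}\label{sharp}
Let $f(n)=n^{o(1)}$. There is a non-shattering $\rho$ on countable alphabets such that $\Gamma_n(1/2)\ge f(n)$ for infinitely many $n$.
\end{theorem}

\pf \emph{A finite example.} Fix integers $K,q\ge2$ and put $n=q^K$. Let $\Omega$ be the set of maps $c:\{0,1\}^n\to\{1,\ldots,q\}$, and let $\Omega_u=\{c:c(u)=1\}$. Under the uniform measure on $\Omega$, the sets $\Omega_u$ are independent and have measure $1/q$. Let $\Sigma$ be a large finite set containing $0$.

Form a graph on the pairs $(t,\omega)$, where $t$ is a binary string of length less than $n$ and $\omega\in\Sigma^\Omega$. Join $(t,\omega)$ to $(t,\omega')$ if $\omega=\omega'$ on $\Omega_u$ for some $u\in\{0,1\}^n$ extending $t$. Let $d$ be the graph distance, which may be infinite. Both alphabets are the vertex set, and
\[
\rho=\min\big\{1,\ \log_K\max(1,d)\big\}.
\]
The source is $X_i=(T^{i-1},\omega)$, where $\omega$ and $T\in\{0,1\}^n$ are independent and uniform. Let $\omega^*$ equal $\omega$ on $\Omega_T$ and $0$ elsewhere. The reproduction $(T^{i-1},\omega^*)$ has distortion zero, so
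\begin{equation}\label{off}
nR_n(0)\le n\log2+\frac{|\Omega|}q\log|\Sigma|.
\end{equation}

Consider a causal reproduction $Y_i=(t_i,\omega_i)$ with distortion at most $1/2$. Call $i$ a hit if $d(X_i,Y_i)<K$. The expected number of hits is at least $n/2$. At a hit there is a nonempty set $U_i$ of at most $K$ strings extending $T^{i-1}$ such that $\omega_i=\omega$ on $\bigcap_{u\in U_i}\Omega_u$. Choose $U_i$ as a function of $(X_i,Y_i)$.

Scan the hits in order. \emph{Mark} a hit $i$ if, for every earlier marked $j$, no string in $U_j$ extends $T^{i-1}$. Let $M$ be the number of marked hits. Their sets $U_j$ are pairwise disjoint. For every hit $i$, there are a marked $j\le i$ and a string in $U_j$ that extends $T^{i-1}$. Given $(X^j,Y^j)$, a fixed string in $U_j$ does so with probability $2^{j-i}$, by causality. Summing over $i\ge j$ and over $U_j$ gives $n/2\le2K\,EM$.

For each realization, the $M$ marked intersections are independent subsets of $\Omega$, each of measure at least $1/n$. Since $M\le n$, their union has measure at least $1-(1-1/n)^M\ge(1-1/e)M/n$. Let $N$ count the $c\in\Omega$ with $\omega(c)\in\{\omega_1(c),\ldots,\omega_n(c)\}$. It follows that $EN\ge|\Omega|/(7K)$.

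For fixed outputs and uniform $\omega$, we have $E(|\Sigma|/n)^N\le2^{|\Omega|}$ when $|\Sigma|\ge n$. By (A1),
\[
n\Rc_n(1/2)\ge\frac{|\Omega|}{7K}\log\frac{|\Sigma|}n-|\Omega|\log2.
\]
For large $\Sigma$ the right side is positive, so $R_n(0)>0$ by Theorem~\ref{main}. Comparison with (\ref{off}) then gives $\Rc_n(1/2)/R_n(0)\ge q/(8K)$ for large $\Sigma$.

\emph{Combining the examples.} For each $K\ge2$ choose $q$ with $q/(8K)\ge f(q^K)$, and then choose $\Sigma$ as above. Take the disjoint union of the resulting alphabets, with $\rho=1$ between different ones. This gives the asserted lower bound.

Suppose that at least two points $y_1,y_2,\ldots$ are shattered with gap $\gamma$ at level $\theta$. One witness has distortion at most $\theta<1$ to all of them. They therefore lie in a single graph, with parameter $K$ say, and $d(y_1,y_2)\le2K^\theta$. Another witness $x$ has $d(x,y_1)\le K^\theta$ and $d(x,y_2)\ge K^{\theta+\gamma}$. The triangle inequality gives $K^\gamma\le3$. Only finitely many of the graphs satisfy this, and each is finite. Hence $\rho$ does not shatter.\done

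\section{PROPERTIES UNDER CONDITIONS ON THE LEVEL SETS}\label{sec:prop}

For $F\subseteq\cX\times\cY$, write $F_x=\{y:(x,y)\in F\}$. The \emph{VC dimension} of $F$ is that of the family $\{F_x\}$.

Consider complete binary trees whose internal nodes are labelled by points $x$ and whose leaves are labelled by points $y$. Require that $y\in F_x$ when the leaf lies below the right child of $x$, and $y\notin F_x$ when it lies below the left child. The \emph{Littlestone dimension} of $F$ is the supremum of the depths of such trees. A shattered set of $2^d$ points yields a tree of depth $d$, so finite Littlestone dimension implies finite VC dimension.

When $\cX$ and $\cY$ lie in Euclidean spaces, $F$ is \emph{semialgebraic} if membership in it is determined by the signs of finitely many polynomials in $(x,y)$.

\begin{theorem}\label{vc}
Let $F^\theta=\{\rho>\theta\}$ for $0<\theta<1$, and let $\eps>0$. The following bounds hold for every coding problem, with constants $C=C(\rho,\eps)$.
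\begin{enumerate}
\item If every $F^\theta$ has finite VC dimension, then
\[
r_n(D+\eps)\le C\,R_n(D)\log\frac{eS_n(D)}{R_n(D)},
\]
where the right side is zero if $R_n(D)=0$. In particular, $\Gamma_n(\eps)\le C\log(en)$.
\item If every $F^\theta$ is semialgebraic or has finite Littlestone dimension, then $r_n(D+\eps)\le C\,R_n(D)$.
\end{enumerate}
\end{theorem}

\pf It suffices to prove the bounds with a fixed multiple of $\eps$ in place of $\eps$, for $\eps<1/5$. Put $\tilde\rho=\eps\sum_{1\le j<1/\eps}1_{F^{j\eps}}$, so that $\tilde\rho\le\rho\le\tilde\rho+\eps$. Let $(X,Y)$ be an $\eta$-regular finite pair, with $\eta$ to be chosen, and let $\pi$ be the law of $Y$.

Let $\Delta(x,x')$ be the union over $j$ of the symmetric differences of $F^{j\eps}_x$ and $F^{j\eps}_{x'}$. In both parts these finitely many relations have finite VC dimension, or are treated separately below. Apply (A4) to each relation of finite VC dimension, take the common refinement of the resulting partitions of $\cX$, and choose a point in each cell. When all the relations have finite VC dimension, this gives a constant $c\ge1$, independent of the pair, with the following property. For any $\ell_0\ge1$ and $\ell_s=2^s\ell_0$, there are maps $x\mapsto x^{(s)}$, $s\ge0$, with at most $e^{c\ell_s}$ values and
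\[
\pi\big(\Delta(x,x^{(s)})\big)\le\tfrac12e^{-\ell_s}\qquad\text{for all }x.
\]
Consequently, for $s\ge1$,
\begin{equation}\label{net}
\pi\big(\Delta(x^{(s)},x^{(s-1)})\big)\le e^{-\ell_{s-1}},\qquad (x^{(s)},x^{(s-1)})\text{ takes at most }e^{3c\ell_{s-1}}\text{ values}.
\end{equation}

\emph{Part 1.} Fix an integer $J\ge1$. Take $\eta=\eps^3/(4cJ)$ and $\ell_0=(3+2^{-J}I(X;Y))/\eps$. Draw $W$ from $P_{Y|X^{(0)}}$, independently of $X$ given $X^{(0)}$. Then $W$ has law $\pi$, and regularity gives
\[
I(X;W)\le I(X^{(0)};Y)\le c\eta\ell_0\le2^{-J}I(X;Y)+\eps^2.
\]
By (A1), (\ref{net}) and regularity,
\begin{align*}
P\{Y\in\Delta(X,X^{(J)})\}&\le(I(X;Y)+1)/\ell_J,\\
P\{Y\in\Delta(X^{(s)},X^{(s-1)})\}&\le3c\eta+1/\ell_{s-1}\qquad(1\le s\le J),\\
P\{W\in\Delta(X,X^{(0)})\}&\le c\eta+1/\ell_0.
\end{align*}
The pairs $(X^{(0)},Y)$ and $(X^{(0)},W)$ have the same law. Adding the bounds therefore gives
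\[
E\tilde\rho(X,W)-E\tilde\rho(X,Y)\le4Jc\eta+\frac{3+2^{-J}I(X;Y)}{\ell_0}\le2\eps.
\]
Thus $\rho$ has property $Q(\eps^3/(4cJ),2^{-J},3\eps)$. Apply Lemma~\ref{transfer} with $J=1+\lfloor\log_2(S_n(D)/R_n(D))\rfloor$, or with $J=1$ if $R_n(D)=0$.

\emph{Part 2.} We show that for each $F=F^{j\eps}$, and all sufficiently small $\eta$, every $\eta$-regular pair satisfies
\begin{equation}\label{ind}
|P_{XY}(F)-(P_X\times\pi)(F)|\le4\eps.
\end{equation}
An independent copy $W$ of $Y$ then gives property $Q(\eta,0,5\eps)$, and Lemma~\ref{transfer} completes the proof.

From now on $\Delta$ refers to the single relation $F$. It suffices to find a map $x\mapsto x'$ with at most $N_0=N_0(F,\eps)$ values such that
\begin{equation}\label{app}
\pi(\Delta(x,x'))\le\eps\ \text{ for all }x,\qquad P\{Y\in\Delta(X,X')\}\le2\eps.
\end{equation}
Indeed, if $\eta\log N_0\le2\eps^2$, then regularity and Pinsker's inequality put the law of $(X',Y)$ within $\eps$ of $P_{X'}\times\pi$ in total variation. Together with (\ref{app}), this gives (\ref{ind}).

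Suppose first that $F$ is semialgebraic. For fixed $y$, each defining polynomial is a linear function of the vector of monomials in $x$. Apply (A5) to each polynomial, giving the hyperplane of $y$ the weight $\pi(y)$ and ignoring linear functions that vanish identically. A common refinement partitions $\cX$ into at most $N_0(F,\eps)$ cells. On each cell all the signs are constant in $x$, except for $y$ in a set of $\pi$-measure at most $\eps$. Let $x'$ be a representative of the cell of $x$. Then $\Delta(x,x')$ lies in the exceptional set, which depends only on $x'$. The total variation bound above now gives (\ref{app}).

Suppose next that $F$ has Littlestone dimension $d<\infty$. Put $\beta=3^{-d-1}\eps/2$ and $\ell_0=2/\beta$. Construct the maps $x^{(s)}$ for $F$ alone, and take $x'=x^{(0)}$. The first condition in (\ref{app}) holds. Write $P_x=P_{Y|X=x}$, and put
\[
A_s=\{x:P_x(\Delta(x^{(s)},x^{(s-1)}))\ge\beta\},\qquad s\ge1.
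\]

We claim that $P_x(\Delta(x,x^{(0)}))>\eps$ implies $x\in\bigcup_sA_s$. One of $F_x\setminus F_{x^{(0)}}$ and $F_{x^{(0)}}\setminus F_x$, call it $B$, has $P_x(B)>\eps/2$. There is $B'\subseteq B$ with $P_x(B')\ge3^{-d}P_x(B)$ such that
\[
P_x(F_z\,|\,B')\notin[1/3,2/3]\qquad\text{for every }z\in\cX.
\]
Otherwise $B$ could be split recursively $d+1$ times, each part keeping at least a third of its parent's mass, and this would give a tree of depth $d+1$. Since $\pi$ has finite support, $F_{x^{(s)}}$ agrees with $F_x$ on that support for large $s$. So $P_x(F_{x^{(s)}}|B')$ moves from $0$ to $1$, or from $1$ to $0$, as $s$ increases. At some step it jumps across $[1/3,2/3]$. At that step $P_x(\Delta(x^{(s)},x^{(s-1)}))\ge P_x(B')/3\ge\beta$, which proves the claim.

It remains to bound $p=P\{X\in A_s\}$, which we may assume positive. Put $\ell=\ell_{s-1}$. Let $\varphi(x)=(x^{(s)},x^{(s-1)})$ on $A_s$, and let $\varphi$ take one further value off $A_s$. By (\ref{net}) and (A1),
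\[
I(\varphi(X);Y)\ge p(\beta\ell-1)\ge p\beta\ell/2,\qquad H(\varphi(X))\le p\log(e/p)+3cp\ell.
\]
If $\eta\le\beta/(10c)$, regularity gives $\log(e/p)\ge2c\ell$, and hence $p\le1/\ell$. Therefore
\[
P\Big\{X\in\bigcup_sA_s\Big\}\le\sum_{s\ge1}\frac1{\ell_{s-1}}=\beta\le\eps.
\]
With the claim, this proves the second condition in (\ref{app}).\done

Some consequences and examples follow.

\begin{enumerate}
\item Let $\rho$ take finitely many values. If some $F^\theta$ has infinite VC dimension, then $\rho$ shatters, with gap equal to the least difference between two of its values. So for finite-valued $\rho$ and small $\eps$, the ratio $\Gamma_n(\eps)$ is either $\Theta(n)$ or $O(\log n)$.

\item The excess distortion criterion $\rho(x,y)=1\{\|x-y\|_2>1\}$ is semialgebraic on $\mathbb R^p$, so its ratio is bounded in $n$ for each $p$ and $\eps$. On $\ell^2$ the same criterion shatters with gap $1$: take $y_j=e_j$, and let $x_A$ have $j$th coordinate $1/N$ for $j\in A$ and $-1/N$ for the other $j\le N$. Its ratio is then linear in $n$ for $\eps\le1/2$.

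\item The uniform distance on $\{x\in c_0:0\le x\le1\}$ shatters with gap $1/2$: take $y_j=e_j$ and $x_A=\frac121_A$.

\item The correlation criterion $(1-\langle x,y\rangle)/2$ on the unit ball of $\ell^2$ does not shatter. If $N$ points are shattered with gap $\gamma$, then averaging over independent random signs gives $N\gamma\le E\|\sum_j\pm y_j\|_2\le\sqrt N$. Part 2 of Theorem~\ref{main} therefore applies.
\end{enumerate}

\section{CONCLUSION AND FUTURE WORK}

\subsection{Conclusion}

For bounded single-letter distortion with additive slack, the worst-case cost of causality, over sources and reproduction subsets, is either linear in the horizon or subpolynomial. The second alternative holds exactly when the functions $\rho(x,\cdot)$ obey a uniform law of large numbers. The same condition separates $\sqrt{RH}$ from $R^{1-a}H^a$ for stationary sources of finite marginal entropy.

\subsection{Future Work}

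We do not know whether the logarithm in part 1 of Theorem~\ref{vc} is needed, and we have no characterization of the functions $\rho$ for which $\Gamma_n(\eps)$ stays bounded. Theorem~\ref{sharp} shows that absence of shattering does not suffice. Unbounded distortion, and distortion that depends on past reproductions as allowed in \cite{csk}, are not covered.

\section{APPENDIX}

The following published results are used above.

\begin{itemize}
\item[(A1)] \emph{Standard information inequalities.} Let $U,V$ be finite-valued. Pinsker's inequality bounds the total variation distance between $P_{UV}$ and $P_U\times P_V$ by $\sqrt{I(U;V)/2}$. By the Donsker--Varadhan inequality, if $Ee^{f(U,v)}\le c$ for every fixed $v$, then $Ef(U,V)\le I(U;V)+\log c$. The same inequality shows that $\pi(B)\le e^{-\ell}$ implies $\ell P(B)\le\mathbb D(P\|\pi)+1$, where $\mathbb D$ is relative entropy. In particular, if $P_U(B_v)\le e^{-\ell}$ for all $v$, then $P\{U\in B_V\}\le(I(U;V)+1)/\ell$.

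\item[(A2)] \emph{Strong functional representation} \cite[Theorem 1]{le}. For finite-valued $X,V$, there are a finite-valued $U$ independent of $X$ and a map $\psi$ such that $(X,\psi(X,U))$ has the law of $(X,V)$ and, in bits,
\[
H(\psi(X,U)|U)\le I(X;V)+\log_2(I(X;V)+1)+4.
\]
In nats this implies $H(\psi(X,U)|U)\le3I(X;V)+3$.

\item[(A3)] \emph{Uniform law of large numbers} \cite{abch}. Suppose that, for every $\gamma>0$, a class of $[0,1]$-valued functions shatters only sets of bounded size with gap $\gamma$, in the sense of Definition~\ref{def:sh}. Then the expected supremum over the class of the absolute difference between the mean and the empirical mean of $k$ independent samples tends to zero as $k\to\infty$, uniformly over finitely supported distributions.

\item[(A4)] \emph{Packing bound} \cite{hau}. Let a family of sets have VC dimension at most $v$, let $\pi$ be a finitely supported probability measure, and let $0<\tau\le1$. Any subfamily whose pairwise symmetric differences have $\pi$-measure greater than $\tau$ has at most $e(v+1)(2e/\tau)^v$ members.

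\item[(A5)] \emph{Cutting lemma} \cite{cf,mat}. For every dimension $p$ and every $\tau>0$, there is $N(p,\tau)$ with the following property. Given finitely many weighted hyperplanes in $\mathbb R^p$, the space can be partitioned into at most $N(p,\tau)$ relatively open convex cells, each crossed by at most a fraction $\tau$ of the total weight. A hyperplane crosses a cell if it meets the cell without containing it.
\end{itemize}

\end{document}
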